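# The Nelder–Mead Method in High Dimensions: The Maximal Growth Rate of the Simplex and a Quadratic Lower Bound for the Gao–Han Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gugat (2026) showed that a Nelder–Mead expansion with coefficient $\chi$ has norm $\chi$ with respect to the moment of inertia, and he proposed to adapt $\chi$ to the simplex. We determine how fast the simplex can grow and move. For every dimension $n\ge2$, every $\chi>1$ and reflection coefficient one, the joint spectral radius of the non-shrink operations of the ordered method is the root $z>1$ of $z^{n+1}+\chi=\frac{1+\chi}{n}(z+\dots+z^n)$. A rank-weighted moment of inertia gives an extremal norm. For the coefficients of Gao and Han, we deduce that on every objective function at least $(1-o(1))\frac{n^2}{6}\log(1+R\sqrt{3/n})$ new vertices are needed to travel a distance $R\ge\sqrt n$, measured in the metric of the initial simplex. An affine function attains this bound. With a Gaussian starting point and a unit coordinate simplex, their method therefore needs at least $n^2/6$ evaluations to approach a given minimizer, with probability tending to one. On affine functions, the order $n^2\log R$ for $R\ge n$ persists for every adaptive choice of expansion coefficients up to two, provided that the reflection coefficient lies in $[1,1+\frac1{2(n+1)}]$ and no restart occurs. This includes Gugat's share-capped expansion.

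**Keywords:** Nelder–Mead simplex method; lower bounds; joint spectral radius; high dimensions; dimension-dependent coefficients

**MSC:** 65K10; 90C56; 15A60

## 1 Introduction

The Nelder–Mead (NM) method [10] minimizes a function $f:\mathbb R^n\to\mathbb R$ by moving a simplex, usually one vertex at a time. Lagarias, Reeds, Wright and Wright [8] analyzed it in dimensions one and two, and McKinnon [9] showed that it can fail on strictly convex functions. Han and Neumann [7] studied its loss of speed with growing $n$ for $f(x)=x^Tx$, when the minimizer is already a vertex. Gao and Han [4] introduced dimension-dependent coefficients, among them the expansion coefficient $1+2/n$, and Puhan and Bűrmen [11] obtained related values from a model of one step. Cao, Hu and Wang [1] analyzed the complexity of a simplex method that only reflects and shrinks.

Galántai [2, 3] treated the iteration as a product of matrices and described the spectra of the factors. Gugat [6] measured these matrices by the moment of inertia
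$$\Phi(S)=\sum_j\|x_j-\bar x\|^2,$$
where $\bar x$ is the centroid of the vertices $x_j$ of $S$. He found that reflections and contractions have norm $1$ and that expansions have norm $\chi$ [6, Corollary 3.6]. For $k$ steps this gives the bound $\chi^k$. In a random model where the replaced vertex is chosen uniformly, he obtained much slower rates. He also proposed an algorithm in which the expansion coefficient depends on the share of $\Phi$ carried by the worst vertex.

In this paper we replace $\chi^k$ by the optimal deterministic rate and derive lower bounds for the method itself. The key fact is that an expanded vertex becomes the best one, so that it has to pass through all ranks before it is replaced. We build this delay into the moment of inertia by weights that depend on the rank. The results are as follows.

- For reflection coefficient one, the largest norm of a product of $k$ non-shrink operations lies between $z^k$ and $z^{k+n/2}$, with $z$ from (2) (Corollary 3.3). For the standard coefficients, the bound $2^k$ becomes $3\cdot9^{k/(n+1)}$.
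- The method of [4] needs order $n^2$ evaluations to travel the distance $\sqrt n$ from a unit coordinate simplex, whatever the objective function (Corollary 4.4). This applies to the starting simplices used in [6, Table 3]. As a bound on the number of new vertices, our estimate is asymptotically exact, including its constant (Proposition 4.6).
- On affine functions, adapting the expansion coefficient within $(1,2]$ improves the resulting growth exponent $6/n^2$ by at most a constant factor, as long as the reflection coefficient lies between $1$ and the value used in [6, 11] (Theorem 5.2).

We know of no earlier determination of this joint spectral radius, and of no earlier quadratic lower bound for an NM method that holds for every objective function.

## 2 The Nelder–Mead method in one coordinate

Let $n\ge2$ and $N=n+1$. We use the ordered method of [8], but number the vertices from the worst to the best, so that $f(x_0)\ge\dots\ge f(x_n)$. The initial simplex $S^{(0)}$ is nondegenerate. Put
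$$x_c=\frac1n\sum_{j=1}^nx_j,\qquad X(\alpha)=x_c+\alpha(x_c-x_0).$$
Let $\rho\ge1$ be the reflection coefficient, let $\chi_k>\rho$ be the expansion coefficient of iteration $k$, and let $f_{\rm r}=f(X(\rho))$.

- If $f(x_n)\le f_{\rm r}<f(x_1)$, then $X(\rho)$ replaces $x_0$.
- If $f_{\rm r}<f(x_n)$, then $x_0$ is replaced by $X(\chi_k)$ if $f(X(\chi_k))<f_{\rm r}$ (expansion), and by $X(\rho)$ otherwise.
- In all other cases, either a contraction point $X(\alpha)$ with $0<|\alpha|<\rho$ replaces $x_0$, or every $x_j$ is replaced by $x_n+\sigma(x_j-x_n)$ with some $\sigma\in(0,1)$ (shrink).

The details of the last case play no role. After sorting, a non-shrink iteration has produced the list
$$(x_1,\dots,x_m,X(\alpha),x_{m+1},\dots,x_n)$$
for some $m\in\{0,\dots,n\}$. We call this the *step* $(\alpha,m)$. Every expansion has $m=n$.

If $\ell$ is an affine function, the vector $y=(\ell(x_0),\dots,\ell(x_n))$ undergoes the same steps. For $y\in\mathbb R^N$, let $\bar y$ be the mean of all entries, let $y_c$ be the mean of $y_1,\dots,y_n$, and put
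$$d=y_c-y_0,\qquad \varphi(y)=\sum_{j=0}^n(y_j-\bar y)^2,\qquad \psi=\sum_{j=1}^n(y_j-y_c)^2 .$$
Summing $\varphi$ over the $n$ coordinate functions gives $\Phi$. If $y'$ results from $y$ by the step $(\alpha,m)$, the parallel axis theorem gives
$$\varphi(y)=\psi+\frac nNd^2,\qquad \varphi(y')=\psi+\frac nN\alpha^2d^2. \tag{1}$$
This is the scalar form of the identity in [6, Theorem 4.1].

The step $(\chi,n)$ multiplies the vector $(1,z,\dots,z^n)$ by $z$ if and only if
$$z^N+\chi=(1+\chi)\mu,\qquad\text{where }\ \mu=\frac1n\sum_{j=1}^nz^j. \tag{2}$$
The following lemma locates the relevant root.

**Lemma 2.1.** *For every $\chi>1$, equation (2) has exactly one solution $z>1$. With $\zeta=z^{N/2}$, the following hold.*

*(a) $\zeta\le\mu\le\frac16(1+4\zeta+\zeta^2)$.*

*(b) If $\chi=2$, then $4\le z^N\le9$.*

*(c) If $\chi=1+2/n$, then $\log z\le6/n^2$, and $n^2\log z\to6$ as $n\to\infty$.*

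*Proof.* Equation (2) reads
$$\frac1{1+\chi}=\frac{\mu-1}{z^N-1}=\frac1n\sum_{j=1}^n\frac{1+\dots+z^{j-1}}{1+\dots+z^n}.$$
On $(1,\infty)$ the right-hand side decreases strictly from $\frac12$ to $0$. This gives existence and uniqueness.

(a) The lower bound is the inequality between the arithmetic and geometric means. By convexity, $\mu$ is at most the mean of $t\mapsto z^t$ over $[\frac12,n+\frac12]$, which is at most its mean over $[0,N]$. Simpson's rule overestimates the latter, since the fourth derivative is positive.

(b) Inserting (a) into $1+\chi=(\zeta^2-1)/(\mu-1)$ yields $\zeta\ge\chi$ and $(5-\chi)\zeta\le5\chi-1$. For $\chi=2$ this means $2\le\zeta\le3$.

(c) Now the same inequality gives $\zeta\le1+\frac6{2n-1}$, so that $\log z\le\frac{12}{(n+1)(2n-1)}\le\frac6{n^2}$. Hence $\lambda=N\log z$ tends to zero. Uniformly in $n$, we have $\mu=1+\frac\lambda2+\frac{2n+1}{12N}\lambda^2+O(\lambda^3)$. Therefore $\chi-1=\frac{n+2}{3N}\lambda+O(\lambda^2)$, and $n\lambda\to6$. □

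## 3 An exact identity for a rank-weighted moment of inertia

Fix $\chi>1$, and let $z$ and $\mu$ be given by (2). Define the weights $w_j=1-z^{-j}$, $j=0,\dots,n$, their sum $W$, and
$$c=\frac1W\sum_{j=0}^nw_jy_j,\qquad \Omega(y)=\sum_{j=0}^nw_j(y_j-c)^2,\qquad E(y)=\varphi(y)-\Omega(y).$$
Since $0\le\Omega(y)\le\sum_jw_j(y_j-\bar y)^2\le w_n\varphi(y)$, we have
$$z^{-n}\varphi(y)\le E(y)\le\varphi(y). \tag{3}$$

Adding a constant to all entries changes neither $\varphi$ nor $\Omega$. In the computations below we therefore assume $y_c=0$. Since $w_0=0$, the quadratic form $Q=\psi-\Omega$ depends only on $y_1,\dots,y_n$. It satisfies $Q\ge z^{-n}\psi$, and by (1),
$$E=Q+\frac nNd^2.$$
With $u_j=y_j-c$, the relations $z^{-j}=1-w_j$ and $\sum_jw_ju_j=0$ give
$$\sum_{j=1}^nz^{-j}u_j=-nc,\qquad \sum_{j=1}^nz^{-j}u_j^2=Q+nc^2. \tag{4}$$

Let $y^*_j=z^j-\mu$, and let $c_*$ be the weighted mean of $y^*$. The next lemma bounds $c$ in terms of $Q$.

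**Lemma 3.1.** *We have $c_*>0$, and $\kappa=n(\mu-1)/c_*$ has the following properties.*

*(a) $Q\ge\kappa c^2$, with equality for $y=y^*$.*

*(b) $(\kappa-W)c_*=W\mu$; in particular, $\kappa>W$.*

*(c) $Q+nc^2\le\frac43Q$.*

*Proof.* (a) Since $w_jz^j=z^j-1$, the bilinear form of $Q$ satisfies
$$Q(y,y^*)=\sum_{j=1}^ny_jz^j-\sum_{j=1}^n(z^j-1)(y_j-c)=n(\mu-1)c.$$
For $y=y^*$ this shows that $c_*>0$ and $Q(y^*)=\kappa c_*^2$. The Cauchy–Schwarz inequality for $Q$ gives the claim.

(b) We have $Wc_*=\sum_jw_j(z^j-\mu)=n(\mu-1)-W\mu$.

(c) By (a), it suffices to show $1+n/\kappa\le\frac43$. The formula for $Wc_*$ and the relation $W/n=1-\mu/\zeta^2$ give
$$1+\frac n\kappa=\frac nW-\frac1{\mu-1}=\frac{\zeta^2}{\zeta^2-\mu}-\frac1{\mu-1}.$$
For fixed $\zeta$, the last expression increases with $\mu\in(1,\zeta^2)$. By Lemma 2.1(a), it is at most
$$\frac{6(\zeta^2+6\zeta+1)}{(5\zeta+1)(\zeta+5)}=\frac43-\frac{2(\zeta-1)^2}{3(5\zeta+1)(\zeta+5)}.\qquad\square$$

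We call a step $(\alpha,m)$ *admissible* if $m=n$ and $|\alpha|\le\chi$, or if $m<n$ and $|\alpha|\le z$. If $\rho\le z$ and $\chi_k\le\chi$, all non-shrink iterations are admissible. We can now state the central result.

**Theorem 3.2** (Weighted moment-of-inertia identity). *Every admissible step $y\mapsto y'$ satisfies*
$$E(y')\le z^2E(y).$$
*For $m=n$, with $y_c=0$ and $\theta=w_n/((z-1)(\kappa-W))$, we have the identity*
$$z^2E(y)-E(y')=z(z-1)\Big[Q-\kappa c^2+(\kappa-W)(c-\theta\alpha d)^2\Big]+\frac{nz^2}N\Big(1-\frac{\alpha^2}{\chi^2}\Big)d^2. \tag{5}$$

*Proof.* The new entry is $v=\alpha d$, and it receives the weight $w_m$. For $1\le j\le m$, the weight of $y_j$ decreases by $w_j-w_{j-1}=(z-1)z^{-j}$. Put $u=v-c$ and
$$A_m=(z-1)\sum_{j=1}^mz^{-j}u_j,\qquad B_m=(z-1)\sum_{j=1}^mz^{-j}u_j^2.$$
The weighted first and second moments of $y'$ about $c$ are $w_mu-A_m$ and $\Omega(y)-B_m+w_mu^2$. The parallel axis theorem and (1) give
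$$E(y')=Q+\frac nNv^2+B_m-w_mu^2+\frac{(w_mu-A_m)^2}W. \tag{6}$$

*Insertion below the best rank.* For $m=0$, the last three terms of (6) vanish, and the claim follows. Let $1\le m\le n-1$. The Cauchy–Schwarz inequality gives
$$\frac{(w_mu-A_m)^2}W\le w_mu^2+\frac{A_m^2}{W-w_m},\qquad A_m^2\le w_mB_m.$$
Hence the last three terms of (6) sum to at most $\big(1+\frac{w_m}{W-w_m}\big)B_m$.

Since $w_{m+1}=w_1+w_m/z$ and $w_{m-1}\ge w_m-w_1$, we have
$$W-w_m\ge w_{m-1}+w_{m+1}\ge2w_m/z.$$
The factor in front of $B_m$ is thus at most $1+\frac z2\le\frac34(z+1)$. By (4) and Lemma 3.1(c), $B_m\le B_n\le\frac43(z-1)Q$. Altogether,
$$E(y')\le z^2Q+\frac nN\alpha^2d^2\le z^2E(y).$$

*Insertion at the best rank.* Let $m=n$. By (4), $A_n=-(z-1)nc$ and $B_n=(z-1)(Q+nc^2)$. Moreover, $w_n=(z-1)(n-W)$, so that $w_nu-A_n=w_nv+(z-1)Wc$. Hence (6) becomes
$$E(y')=zQ+z(z-1)Wc^2+2zw_ncv+\Big(\frac nN-w_n+\frac{w_n^2}W\Big)v^2.$$
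Completing the square in $c$, we obtain
$$E(y')=z^2Q-z(z-1)\Big[Q-\kappa c^2+(\kappa-W)(c-\theta v)^2\Big]+\beta v^2 \tag{7}$$
with a constant $\beta$ that depends only on $n$ and $z$.

To find $\beta$, take $y=y^*$ and $\alpha=\chi$. Then $v=z^N-\mu$ by (2). Using $w_nz^N=(z-1)n\mu$ and Lemma 3.1(b), we get
$$w_nv=(z-1)W\mu=(z-1)(\kappa-W)c_*,$$
that is, $c_*=\theta v$. By Lemma 3.1(a), the whole bracket in (7) vanishes. On the other hand, $y'$ equals $zy^*$ up to an additive constant, so that $E(y')=z^2Q+\frac{nz^2}{N\chi^2}v^2$. Thus $\beta=nz^2/(N\chi^2)$, and (7) is equivalent to (5). By Lemma 3.1, the right-hand side of (5) is nonnegative for $|\alpha|\le\chi$. □

A step acts on the row vector $y$ as $y\mapsto yA$ with a matrix $A$. The norm of [6, Definition 3.5] is $|A|=\max\sqrt{\varphi(yA)/\varphi(y)}$, where $y$ is nonconstant. Let $M_k$ be the largest norm of a product of $k$ admissible steps. The limit of $M_k^{1/k}$ is the joint spectral radius in the sense of Rota and Strang [12].

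**Corollary 3.3** (Joint spectral radius). *For all $n\ge2$, $\chi>1$ and $k\ge1$,*
$$z^k\le M_k\le z^{k+n/2}.$$
*The same holds for every set of admissible steps that contains $(\chi,n)$. In particular, the non-shrink operations of the ordered method with $\rho=1$ have the joint spectral radius $z$.*

*Proof.* Theorem 3.2 and (3) give $\varphi(y^{(k)})\le z^{n+2k}\varphi(y^{(0)})$. Conversely, $k$ expansions multiply $(1,z,\dots,z^n)$ by $z^k$. □

*Remark* 3.4 (Relation to the random model). Let $\chi=1+2/n$. If all steps are expansions, the exchangeable model of [6, Theorem 6.2] multiplies the expected moment of inertia by $1+(4+o(1))/n^2$ per step. The largest deterministic rate is $z^2=1+(12+o(1))/n^2$. Thus the ordering alone keeps the growth exponent within an asymptotic factor three of the random model.

## 4 Lower bounds for every objective function

### 4.1 The motion of the centroid

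A single step can move the centroid by an amount of order $\sqrt\Phi/n$. Over many steps the speed is smaller by a factor $\sqrt n$, because all vertices have to keep up with the centroid. The proof borrows the cell estimate and the use of Hölder's inequality from the theory of scalar quantization; see [5].

**Theorem 4.1** (Speed of the centroid). *Let $y^{(0)},\dots,y^{(k)}\in\mathbb R^N$, where each vector results from its predecessor by replacing one entry and reordering. Suppose that $\varphi(y^{(i)})\le\tau_i^2$ with $0<\tau_0\le\dots\le\tau_k$. Then*
$$|\bar y^{(k)}-\bar y^{(0)}|\le\frac{\sqrt{12}}{N\sqrt n}\Big(N\tau_k+\sum_{i<k}\tau_i\Big).$$

*Proof.* Let $I$ be the interval between $\bar y^{(0)}$ and $\bar y^{(k)}$, and assume that its length $D$ is positive. Let $J_i$ be the closed interval with center $\bar y^{(i)}$ and radius $\tau_i/\sqrt{nN}$. By (1), $J_i$ contains the mean of any $n$ entries of $y^{(i)}$. Hence consecutive intervals intersect, and their union covers $I$.

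For $\xi\in I$, let $i(\xi)$ be the least $i$ with $\xi\in J_i$. For $i=i(\xi)$ we have
$$\sum_{j=0}^n(y^{(i)}_j-\xi)^2=\varphi(y^{(i)})+N(\xi-\bar y^{(i)})^2\le\frac Nn\tau_i^2. \tag{8}$$

Label the $N$ initial and the $k$ new entries by $e=1,\dots,N+k$. Let $\eta_e$ be the value of entry $e$, and let $t_e=\tau_i$ for the last index $i$ at which it is present. Then $\sum_et_e=N\tau_k+\sum_{i<k}\tau_i$. Let $I_e$ be the set of $\xi\in I$ such that $e$ is present at the index $i(\xi)$, and let $l_e$ be its measure. Then $\sum_el_e=ND$.

The integral of $(\eta_e-\xi)^2$ over a set of measure $l_e$ is at least $l_e^3/12$. With (8), this gives
$$\sum_e\frac{l_e^3}{12t_e^2}\le\sum_e\int_{I_e}\frac{(\eta_e-\xi)^2}{\tau_{i(\xi)}^2}\,d\xi\le\frac NnD.$$
By Hölder's inequality,
$$(ND)^3\le\Big(\sum_e\frac{l_e^3}{t_e^2}\Big)\Big(\sum_et_e\Big)^2\le\frac{12ND}n\Big(\sum_et_e\Big)^2.\qquad\square$$

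*Remark* 4.2 (Relation to the error estimate of [6]). By reversing time, the theorem also applies to nonincreasing bounds. Suppose that a run without shrinks satisfies $\Phi(S^{(i)})\le\tau_i^2$ with a nonincreasing summable sequence $(\tau_i)$. Then its limit $\hat x$ satisfies
$$\|\bar x^{(k)}-\hat x\|\le\sqrt{12/n}\;\tau_k+\sqrt{12}\,n^{-3/2}\sum_{i>k}\tau_i.$$
The argument of [6, Theorem 4.5] gives a factor of order $n^{-1}$ in front of the sum.

We measure distances in the metric of the initial simplex:
$$H=\sum_j(x^{(0)}_j-\bar x^{(0)})(x^{(0)}_j-\bar x^{(0)})^T,\qquad R(x)=\|H^{-1/2}(x-\bar x^{(0)})\|.$$
For the *coordinate simplex* $p,p+e_1,\dots,p+e_n$ we have $H\preceq I_n$, and hence $R(x)\ge\|x-\bar x^{(0)}\|$.

The *number of new vertices* of a run counts $1$ for each non-shrink iteration and $n$ for each shrink. It is at most the number of function evaluations. Theorems 3.2 and 4.1 bound the distance in terms of this number.

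**Theorem 4.3** (Reachable region). *Let $f$ be arbitrary, and let $\chi_k\le\chi$ and $1\le\rho\le z$. Every vertex $x$ of a simplex reached with $K$ new vertices satisfies*
$$R(x)\le z^{n/2}\left(\frac{\sqrt{12}}{N\sqrt n}\,\frac{z^K-1}{z-1}+\Big(1+\sqrt{12/n}\Big)z^K\right). \tag{9}$$

*Proof.* Define an auxiliary sequence of simplices, starting at $S^{(0)}$, that performs the same steps $(\alpha,m)$ as the run. In place of a shrink it performs $n$ idle steps, each replacing a vertex by itself. The last of these applies the reordering of the shrink.

Let $g^THg=1$, and let $y^{(i)}$ be the values of $g^Tx$ at the auxiliary vertices after $i$ steps. Then $\varphi(y^{(0)})=1$. By (3), a reordering multiplies $E$ by at most $z^n$. Theorem 3.2 and (3) therefore give $\varphi(y^{(i)})\le\tau_i^2$ with $\tau_i=z^{n/2+i}$.

Each entry of $y^{(i)}$ differs from the mean by at most $\tau_i$. By Theorem 4.1, $|g^T(x-\bar x^{(0)})|$ is bounded by the right-hand side of (9) for every auxiliary vertex $x$ up to step $K$. Taking the supremum over $g$, we see that these vertices lie in the ellipsoid $\mathcal E$ defined by (9).

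Each simplex of the run is the image of the corresponding auxiliary simplex under an affine map $h$ with $h(\mathcal E)\subset\mathcal E$. Indeed, $h$ is initially the identity, and non-shrink steps commute with affine maps. A shrink replaces $h$ by the map $x\mapsto h(\sigma x+(1-\sigma)\tilde x_n)$, where $\tilde x_n\in\mathcal E$ is the auxiliary vertex in position $n$. This map again sends $\mathcal E$ into itself, since $\mathcal E$ is convex. □

### 4.2 The coefficients of Gao and Han

The method of [4] uses $\rho=1$ and $\chi=1+2/n$. For it, Theorem 4.3 gives a quadratic lower bound.

**Corollary 4.4** (Quadratic lower bound). *Let $\rho=1$ and $\chi_k\le1+2/n$. For every $f$, the number $K$ of new vertices needed to produce a vertex $x$ with $R(x)\ge R$ satisfies*
$$K\ge\frac{n^2}6\log\frac{e^{-3/n}R+\sqrt{n/3}}{4+\sqrt{n/3}}. \tag{10}$$

*Proof.* By Lemma 2.1(c), $z\le e^{6/n^2}$, so that $\sum_{i<K}z^i\le\frac{n^2}6(e^{6K/n^2}-1)$. Since $1+\sqrt{12/n}\le4$, inequality (9) gives
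$$e^{-3/n}R\le\sqrt{n/3}\,\big(e^{6K/n^2}-1\big)+4e^{6K/n^2}.\qquad\square$$

We apply this to the starting simplices of the experiments in [6, Section 8.4].

**Corollary 4.5** (Gaussian starting points). *Let $x^*\in\mathbb R^n$ be given, and let the method of [4] start from the coordinate simplex at a standard normal point $p$. With probability tending to one as $n\to\infty$, uniformly in $x^*$, the following holds for every $f$: at least $n^2/6$ evaluations are needed to reach a simplex with a vertex within distance $1$ of $x^*$.*

*Proof.* Projecting onto a hyperplane orthogonal to $x^*$ bounds $\|p-x^*\|^2$ from below by a chi-square variable with $n-1$ degrees of freedom. Also $\|\bar x^{(0)}-p\|<1$. Thus, with probability tending to one, such a vertex has $R(x)\ge(1-o(1))\sqrt n$. The logarithm in (10) then tends to $\log(1+\sqrt3)>1$. □

For all three test functions of [6, Table 3], the target set $\{f\le10^{-8}\}$ lies within distance $1$ of the minimizer, so the corollary applies. The counts reported there for the method of [4] on the sphere are $17174$ for $n=100$ and $152359$ for $n=300$. Both are about $1.7n^2$.

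The next result shows that actual runs attain the rate $z$ and the constant in (10).

**Proposition 4.6** (Sharpness). *Let $\rho=1$ and $\chi_k=\chi$, and let $S^{(0)}$ be any nondegenerate simplex. There is a smooth function $f$ for which every iteration is an expansion, and the best vertex $x$ after $k$ iterations satisfies*
$$R(x)\ge\sqrt{\frac{12}{nN(n+2)}}\;\frac{z^k-1}{z-1}. \tag{11}$$
*If $\chi\le1+2/n$, then $f$ can be chosen affine. For $\chi=1+2/n$, the minimum over all $f$ of the number of new vertices needed to reach the distance $R$ is*
$$(1+o(1))\,\frac{n^2}6\log\Big(1+R\sqrt{3/n}\Big)$$
*as $n\to\infty$, uniformly in $R\ge\sqrt n$.*

*Proof.* Let $\ell$ be the affine function with $\ell(x_j)=z^j$ for $j=0,\dots,n$. Repeated expansions generate nondegenerate simplices $(x_k,\dots,x_{k+n})$ with $\ell(x_i)=z^i$ for all $i$. Their reflection points $p_k$ satisfy $\ell(p_k)=(2\mu-1)z^k$.

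Since $1<2\mu-1<z^N$, the point $p_k$ could equal $x_i$ only for $k<i\le k+n$. This is excluded by nondegeneracy. So the points $x_i$ and $p_k$ are distinct and have no accumulation point. Hence there is a smooth $f$ with $f(x_i)=-i$ and $f(p_k)=-k-n-\frac12$. On this function, every iteration is an expansion.

If $\chi\le1+2/n$, then $2\mu-1>z^n$. Otherwise (2) would give
$$z^n(z-1)\le z^N-(2\mu-1)=(\chi-1)(\mu-1)\le\frac{z^n-1}n<z^n(z-1).$$
Thus every iteration is an expansion for $f=-\ell$ as well.

Consecutive entries of $y=(1,z,\dots,z^n)$ differ by at most $z^n(z-1)$. Since $\varphi(y)=\frac1N\sum_{i<j}(y_i-y_j)^2$, it follows that
$$\varphi(y)\le z^{2n}(z-1)^2\,\frac{nN(n+2)}{12}.$$
Together with $\ell(x_{k+n})-\bar y\ge z^n(z^k-1)$, this proves (11). The last assertion follows from (10), (11) and Lemma 2.1(c). □

## 5 Adaptive expansion coefficients on affine functions

Algorithm 1 of [6] uses $\rho=1+\frac1{2N}$ and a coefficient $\chi_k\in(\rho,2]$ that depends on the simplex. For such coefficients, Theorem 4.3 allows a growth exponent of order $1/n$. We show that on affine functions the exponent remains of order $1/n^2$. The reason is that a long expansion puts the best vertex far ahead, which blocks further expansions until the other vertices catch up.

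In this section, $f$ is affine and nonconstant, and the coefficients $\chi_k>\rho$ are chosen by an arbitrary rule. Let $y_j=-f(x_j)$, so that $y_0\le\dots\le y_n$. For iteration $k$ we write $\bar y_k$, $d_k$ and $\varphi_k$ for the quantities of Section 2, and
$$b_k=y_n^{(k)},\qquad h_k=\bar y_k-y_0^{(k)}=\frac nNd_k>0,\qquad r_k=\sqrt{\varphi_k/N}.$$

Since $y_c+\rho d_k>y_1$, there are no contractions or shrinks, and the step coefficient $\alpha_k$ is $\rho$ or $\chi_k$. An expansion requires $y_c+\rho d_k>b_k$. Therefore
$$(\alpha_k-\rho)d_k\le b_{k+1}-b_k,\qquad \bar y_{k+1}-\bar y_k=\frac{1+\alpha_k}Nd_k\ge\frac2nh_k. \tag{12}$$
The sequences $y_0^{(k)}$, $\bar y_k$, $b_k$ and, by (1), $r_k$ are nondecreasing.

We first show that after a short initial phase the worst vertex carries a share of only $O(1/n)$ of $\varphi_k$.

**Lemma 5.1.** *Let $L=\lfloor N/2\rfloor$. Then $h_k\le4r_k$ for all $k\ge L$.*

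*Proof.* Put $t=L/N\in[\frac13,\frac12]$ and $a=y_0^{(k)}$. For $i<k$ we have $h_i\ge\bar y_i-a$, so (12) gives $\bar y_{i+1}-a\ge(1+\frac2n)(\bar y_i-a)$. Since $(1+\frac2n)^L\ge1+2t$, we obtain $\bar y_{k-L}-a\le h_k/(1+2t)$, that is,
$$\bar y_k-\bar y_{k-L}\ge\frac{2t}{1+2t}h_k.$$

Choose $N-L$ vertices common to the simplices $k-L$ and $k$, and let $\eta$ be the mean of their values. For $i\in\{k-L,k\}$, the parallel axis theorem gives $\varphi_i\ge\frac{N(N-L)}L(\eta-\bar y_i)^2$. Hence
$$\bar y_k-\bar y_{k-L}\le2r_k\sqrt{t/(1-t)}.$$
Combining the two estimates, we get $h_k\le\frac{1+2t}{\sqrt{t(1-t)}}r_k$. The factor is at most $4$ for $t\in[\frac1{10},\frac12]$. □

By (12), the growth due to expansions can now be charged to the distance traveled.

**Theorem 5.2** (Arbitrary expansion rules). *Let $f$ be affine and nonconstant, $n\ge300$, $1\le\rho\le1+\frac1{2N}$ and $\rho<\chi_k\le2$. Then*
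$$\sqrt{\varphi_k}\le12\,e^{35k/n^2}\sqrt{\varphi_0}\qquad(k\ge0).$$
*If $b_k-\bar y_0\ge R\sqrt{\varphi_0}$ with $R>0$, then*
$$k\ge\frac{n^2}{35}\log\frac{R+2\sqrt n}{15+2\sqrt n}. \tag{13}$$

*Proof.* Let $z$ belong to $\chi=2$. By Lemma 2.1(b), $\rho\le4^{1/N}\le z$, so all steps are admissible. Corollary 3.3 gives $r_k\le z^Nr_0\le9r_0$ for $k\le L$.

For $i\ge L$, identity (1) and Lemma 5.1 give
$$N(r_{i+1}^2-r_i^2)=(\alpha_i^2-1)h_id_i\le12\,r_i(\alpha_i-1)d_i.$$
By (12), $(\rho-1)d_i\le\frac14(\bar y_{i+1}-\bar y_i)$. Hence
$$r_{i+1}-r_i\le\frac6N(\alpha_i-1)d_i\le\frac6N\Big(b_{i+1}-b_i+\frac14(\bar y_{i+1}-\bar y_i)\Big). \tag{14}$$

For $L\le i<k$, the value created in iteration $i$ is $\bar y_{i+1}+\alpha_ih_i\le\bar y_k+8r_k$. Since $b_L\ge\bar y_0$, it follows that $b_k-b_L\le\bar y_k-\bar y_0+8r_k$. We sum (14) and then apply Theorem 4.1 with $\tau_i=\sqrt N\,r_i$:
$$r_k\le9r_0+\frac{15}{2N}(\bar y_k-\bar y_0)+\frac{48}Nr_k\le9r_0+\frac{26}{n^2}\sum_{i<k}r_i+\frac{74}nr_k.$$
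As $74/n\le\frac14$, we have $r_k\le12r_0+\frac{35}{n^2}\sum_{i<k}r_i$ for all $k$. Induction gives $r_k\le12r_0(1+35/n^2)^k$, which proves the first claim.

Finally, $b_k-\bar y_k\le\sqrt{\varphi_k}$. Theorem 4.1 and the first claim yield
$$\frac{b_k-\bar y_0}{\sqrt{\varphi_0}}\le2\sqrt n\,\big(e^{35k/n^2}-1\big)+15\,e^{35k/n^2},$$
and (13) follows. □

A bound in the opposite direction comes from the sum that defines Gini's mean difference.

**Proposition 5.3.** *Let $f$ be affine and nonconstant, $\rho\ge1$ and $\Delta=y_n^{(0)}-y_0^{(0)}$. Then*
$$b_{k+1}-\bar y_0\ge d_k\ge\frac\Delta n\Big(1+\frac{\rho-1}n\Big)^k.$$

*Proof.* The first inequality holds because the new value is at least $\bar y_k+d_k$. Let $G_k=\sum_{i<j}|y_i^{(k)}-y_j^{(k)}|$. The pairs that contain the index $0$ or $n$ give $G_0\ge n\Delta$. From $|y_i-y_j|\le(y_i-y_0)+(y_j-y_0)$ we get $G_k\le n^2d_k$.

The removed entry contributes exactly $nd_k$ to $G_k$, and the new entry contributes at least $n\alpha_kd_k$ to $G_{k+1}$. Thus
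$$G_{k+1}\ge G_k+n(\rho-1)d_k\ge\Big(1+\frac{\rho-1}n\Big)G_k,$$
and the claim follows from $d_k\ge G_k/n^2$. □

The two bounds determine the order of the effort of the algorithm of [6] on affine functions.

**Corollary 5.4** (Share-capped expansion). *Let $n\ge300$ and $f(x)=g^Tx$, where $g\ne0$ and $\|g\|_\infty\ge10^{-4}\|g\|$; the last condition is automatic for $n\le10^8$. Started from a coordinate simplex, Algorithm 1 of [6] never restarts. For $R\ge n$, it needs $\Theta(n^2\log R)$ iterations to find a vertex $x$ with $f(x)\le f(\bar x^{(0)})-R\|g\|$.*

*Proof.* Every simplex gradient equals $g$, and the initial edges have length at most $\sqrt2$. The test [6, (7)] is therefore passed whenever the new vertex improves on the worst one by more than $10^{-4}\sqrt2\,\|g\|/N$. By Proposition 5.3, the improvement is
$$(1+\alpha_k)d_k\ge2\Delta/n\ge2\|g\|_\infty/n.$$
So there is no restart.

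Since $\varphi_0=g^THg\le\|g\|^2$, the lower bound follows from (13). The upper bound follows from Proposition 5.3 with $\rho-1=\frac1{2N}$ and $\Delta\ge\|g\|/\sqrt n$. □

*Remark* 5.5 (The role of the reflection coefficient). For a fixed $\rho>1$, Proposition 5.3 shows that the NM method needs only $O(n\log R)$ iterations for the same task, whatever the expansion rule. On affine functions, the factor $n$ can thus be recovered through the reflection coefficient, but not through expansion coefficients up to two.

## 6 Conclusions

With the weights $1-z^{-j}$, the moment of inertia becomes an extremal norm for the non-shrink operations of the ordered method with reflection coefficient one, in every dimension $n\ge2$ and for every expansion coefficient. Together with the bound on the speed of the centroid, it limits the region that a run can reach. For the coefficients of Gao and Han, this gives a quadratic lower bound for every objective function, with an asymptotically optimal constant for the number of new vertices. For the share-capped expansion of [6] and the coefficients of [11], we have proved a quadratic bound only on affine functions.

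Two questions remain open:

1. whether Algorithm 1 of [6] also needs order $n^2$ evaluations on the sphere from a Gaussian starting point;
2. the best constant in place of $35$ in Theorem 5.2, which by Proposition 4.6 is at least $6$.
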